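\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Pa}{\operatorname{Pa}}

\title{Short Proofs of the Guarantees for Hierarchical
Authorization Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent An AI agent that anticipates its user's permissions has to learn
from incomplete records of past decisions. The main theorem of Cui, Ding and
Bi (2026) bounds the excess risk and the probability estimation error of
their PATH model in this setting. We prove that theorem, with the same
hypotheses and constants, from the sign of one first derivative and one chain
of inequalities. The proof uses no Taylor expansion, no convexity theory and
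no quoted information inequality. Its steps are classical, and the saving is
modest because the original proof is already short. We show that the one
scalar inequality it uses is implied by the theorem itself. The saving is
larger for their second theorem, on the convergence of Adam. There a single
nonnegative supermartingale gives all three conclusions, and it also makes
the probability bound simultaneous over all later iterations.
\end{abstract}

\section{Introduction}

A personal AI agent needs many permissions, and some permissions presuppose
others. A user answers only a fraction of the possible requests, so the other
answers have to be predicted. \citet{cui} introduced the Parent-gated
Authorization Transformer for Hierarchies (PATH) for this task and proved two
theorems about it. Their main result, Theorem~1, controls the error of any
approximate minimizer of the observed binary cross-entropy (BCE). Their
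Theorem~S.1 gives conditions under which a scheduled version of Adam finds
such a minimizer.

The relevant earlier work falls into two groups. The first concerns
probability estimation by risk minimization. The bound on the risk of an
empirical minimizer by twice the uniform deviation is classical
\citep[Lemma~8.2]{dgl}. \citet{agarwal} passes from excess risk to $L^2$
error for strongly proper losses. He verifies this property for BCE through
the representation of \citet{savage} and the strong concavity of entropy.
\citet{mey} treat more general losses. For partially observed labels,
\citet{cui} write the excess risk as a weighted Kullback--Leibler divergence.
They then derive the binary Pinsker inequality from a second-order expansion
with integral remainder. We know of no other proof of their Theorem~1.

The second group concerns stochastic optimization with momentum.
\citet{liang} prove last-iterate convergence of Adam under the
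Polyak--\L{}ojasiewicz condition, and \citet{cui} adapt their rate argument.
That argument unrolls the momentum recursion and estimates a double sum.
\citet{cui} then obtain almost sure convergence from the Borel--Cantelli
lemma along the squares and an estimate between consecutive squares. Other
tools are available. \citet[Lemma~1]{alacaoglu} handle momentum by a
telescoping identity, and \citet{barakat} put a gradient--momentum inner
product into a Lyapunov function for the continuous-time limit of Adam.
Supermartingale arguments in the manner of \citet{rs} have been applied to
the stochastic heavy ball method by \citet{sebbouh} and \citet{liuyuan}.

In this paper, \emph{we reduce each of the two theorems to one monotonicity
statement.} For the main theorem, the BCE minus twice the squared error
decreases as the prediction moves toward its target. The derivative that
shows this comes from the textbook proof of Pinsker's inequality
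\citep[Lemma~11.6.1]{cover}. We do not improve on that computation, and we
claim no new idea for this step. Applied directly to the loss, it replaces
the second-order arguments above by one line. For the optimization theorem,
the optimality gap becomes a supermartingale after a correction of order
$1/t$. The correction combines the identity of \citet{alacaoglu} with the
Robbins--Siegmund device of absorbing summable errors into the process.

Section~\ref{sec:method} describes the model and the idea of the proofs.
Section~\ref{sec:theory} states the main theorem, and
Section~\ref{sec:discussion} reviews what has been simplified. Complete
proofs and the optimization theorem are in the Supplementary Material.

\section{Problem and Method}\label{sec:method}

\subsection{Problem Setup}

Permissions are the nodes of a fixed directed acyclic graph with node set $V$
and $m=|V|$. Write $V_0$ for the roots, $J=V\setminus V_0$ for the other
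nodes, and $\Pa(j)$ for the parents of $j$. A user is a triple $(X,Y,O)$.
Here $X\in\mathcal X\subseteq\mathbb R^d$ is a feature vector,
$Y\in\{0,1\}^m$ lists the user's decisions, and $O\in\{0,1\}^m$ marks the
decisions that are recorded.

For $\theta\in\Theta\subseteq\mathbb R^D$, PATH computes real scores
$f_{\theta,j}(x)$, measurable in $(\theta,x)$, and predicts
\[
 p_{\theta,r}=1\quad(r\in V_0),\qquad
 p_{\theta,j}=\frac{1}{1+e^{-f_{\theta,j}}}\prod_{k\in\Pa(j)}p_{\theta,k}
 \quad(j\in J).
\]
Let $\mathcal F=\{p_\theta:\theta\in\Theta\}$. All we use about this class is
that $p_j$ is a measurable function into $(0,1)$ whenever $p\in\mathcal F$
and $j\in J$.

\subsection{The Method of Proof}

We allow fractional labels in the BCE loss,
\[
 \ell(s,u)=-u\log s-(1-u)\log(1-s),\qquad s,u\in[0,1],
\]
with $0\cdot\infty=0$. The loss is affine in $u$, so averaging over a random
label just replaces the label by its mean. It is therefore enough to compare
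$\ell(s,u)$ with $\ell(u,u)$. \citet{cui} hold the prediction $s$ fixed and
vary the target $u$. The first derivative then still contains logarithms, and
they take a second one. If $s$ is varied instead, the first derivative is a
rational function whose sign can be read off.

For Adam, the difficulty is that each step follows the momentum $M_t$,
whereas only the fresh gradient $g_t$ is unbiased. We add a small term to the
optimality gap so that $g_t$ takes the place of $M_t$ in its increment.

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Setup and Assumptions}

The sample $\mathcal D_n$ consists of $n$ users $(X_i,Y_i,O_i)$. For
$j\in J$, put
\begin{gather*}
 \eta_j(x)=\Prob(Y_j=1\mid X=x),\qquad \pi_j(x)=\Prob(O_j=1\mid X=x),\\
 \nu_j(x)=\Prob(Y_j=1\mid X=x,\,O_j=1).
\end{gather*}

\begin{assumption}\label{ass}
\textup{(i)} The users are independent copies of $(X,Y,O)$.
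\textup{(ii)} Almost surely, $Y$ equals one at the roots and $Y_j\le Y_k$
whenever $k\in\Pa(j)$.
\textup{(iii)} Almost surely, $\min_{j\in J}\pi_j(X)\ge\pi_{\min}$, where
$\pi_{\min}$ is a positive constant.
\end{assumption}

The empirical risk, the population risk and the normalized $L^2$ distance are
given by
\begin{gather*}
 \widehat R_O(p)=\frac1{nm}\sum_{i=1}^n\sum_{j\in J}
     O_{ij}\ell(p_j(X_i),Y_{ij}),\qquad
 R_O(p)=\frac1m\sum_{j\in J}\E\bigl[O_j\ell(p_j(X),Y_j)\bigr],\\
 d_2(a,b)^2=\frac1m\sum_{j\in J}\E\bigl[(a_j(X)-b_j(X))^2\bigr].
\end{gather*}
A fitted predictor is held fixed in these expectations. Set
\[
 A_{O,\mathcal F}=\inf_{p\in\mathcal F}R_O(p)-R_O(\nu),\qquad
 \Delta_n=\sup_{p\in\mathcal F}|\widehat R_O(p)-R_O(p)|.
\]
Fix $\delta\in(0,1)$. We consider a measurable estimator
$\widehat p\in\mathcal F$ and deterministic numbers $\xi\ge0$ and
$T_{n,\delta}$ for which
\begin{gather}
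 \widehat R_O(\widehat p)\le\inf_{p\in\mathcal F}\widehat R_O(p)+\xi
   \quad\text{almost surely},\label{erm}\\
 \Prob\{2\Delta_n\le T_{n,\delta}\}\ge1-\delta.\label{dev}
\end{gather}

\subsection{Theoretical Results}

\begin{theorem}[{\citealp[Theorem~1]{cui}}]\label{main}
Let Assumption~\ref{ass}, \eqref{erm} and \eqref{dev} hold, and put
$C_{n,\delta}=A_{O,\mathcal F}+T_{n,\delta}+\xi$. On one event of probability
at least $1-\delta$,
\begin{align}
 R_O(\widehat p)-R_O(\nu)&\le C_{n,\delta},\label{risk}\\
 d_2(\widehat p,\eta)&\le\sqrt{\frac{C_{n,\delta}}{2\pi_{\min}}}
     +d_2(\nu,\eta).\label{prob}
\end{align}
\end{theorem}

The proof is in Section~\ref{sec:proof}. Its only use of calculus is to
obtain the binary Pinsker inequality in the form
$\ell(s,u)\ge\ell(u,u)+2(s-u)^2$. The next result shows that this inequality
is a limiting case of the theorem, so every proof of the theorem also
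establishes it. The result is not used in proving Theorem~\ref{main}.

\begin{proposition}\label{sharp}
Fix $\kappa>0$ and $\pi_{\min}\in(0,1]$. Suppose that Theorem~\ref{main}
holds for the graph with one root and one child when $2\pi_{\min}$ in
\eqref{prob} is replaced by $\kappa\pi_{\min}$. Then
\[
 \ell(s,u)\ge\ell(u,u)+\kappa(s-u)^2
 \qquad\text{for all }s\in(0,1),\ u\in[0,1],
\]
and consequently $\kappa\le2$.
\end{proposition}

In particular, the constant $2$ in \eqref{prob} is the best possible for
every value of $\pi_{\min}$. The tolerance $\xi$ is the subject of
Theorem~\ref{adam} in the Supplementary Material.

\section{Discussion}\label{sec:discussion}

The main guarantee for PATH follows from one derivative, one conditioning and
one chain of inequalities. We keep the conditioning, the comparison of
empirical and population risks, and the triangle inequality from
\citet{cui}. Their second derivative and Taylor remainder are gone, and one
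formula for the risk replaces their separate entropy and divergence formulas.
For Adam, one pathwise inequality replaces the unrolled recursion, the double
sum and the subsequence argument. Neither proof looks inside the Transformer.
Bounding $A_{O,\mathcal F}$ and checking the optimization conditions for a
particular network remain separate problems.

\newpage
\section*{Supplementary Material}
\appendix
\setcounter{equation}{0}
\setcounter{theorem}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thetheorem}{S.\arabic{theorem}}

\section{Proofs of Theorem~\ref{main} and Proposition~\ref{sharp}}

\subsection{Proof of Theorem~\ref{main}}\label{sec:proof}

\begin{proof}
For $u\in[0,1]$ and $s\in(0,1)$,
\[
 \frac{\partial}{\partial s}\bigl\{\ell(s,u)-2(s-u)^2\bigr\}
 =(s-u)\,\frac{(1-2s)^2}{s(1-s)}.
\]
Hence the expression in braces decreases to $\ell(u,u)$ as $s$ moves toward
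$u$, and $\ell(s,u)\ge\ell(u,u)+2(s-u)^2$. Conditioning on $X$ gives, for
every measurable $p$ with values in $[0,1]^m$,
\[
 R_O(p)=\frac1m\sum_{j\in J}\E\bigl[\pi_j(X)\,\ell(p_j(X),\nu_j(X))\bigr].
\]
These two facts and $\pi_j\ge\pi_{\min}$ give the first inequality below.
The other two follow from \eqref{erm} and the definition of $\Delta_n$:
\begin{equation}\label{chain}
 R_O(\nu)+2\pi_{\min}d_2(\widehat p,\nu)^2
 \le R_O(\widehat p)
 \le\inf_{\mathcal F}\widehat R_O+\xi+\Delta_n
 \le\inf_{\mathcal F}R_O+\xi+2\Delta_n.
\end{equation}
By \eqref{dev}, the last expression is at most $R_O(\nu)+C_{n,\delta}$ with
probability at least $1-\delta$. Subtract $R_O(\nu)$, which is finite because
$\ell(u,u)\le\ell(\frac12,u)=\log2$. This gives \eqref{risk} and
$2\pi_{\min}d_2(\widehat p,\nu)^2\le C_{n,\delta}$, and the triangle
inequality gives \eqref{prob}.
\end{proof}

\subsection{Proof of Proposition~\ref{sharp}}

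\begin{proof}
Let $X$ be constant. At the child, let the label and the observation
indicator be independent Bernoulli variables with means $u$ and $\pi_{\min}$.
Let $\mathcal F$ contain only the predictor with value $s$ at the child, and
take $\xi=0$. Then $m=2$, $\nu=\eta$, and
\[
 d_2(\widehat p,\eta)^2=\tfrac12(s-u)^2,\qquad
 A_{O,\mathcal F}=\tfrac12\pi_{\min}\{\ell(s,u)-\ell(u,u)\}.
\]
The empirical risk is a mean of $n$ bounded i.i.d.\ variables, so Chebyshev's
inequality gives \eqref{dev} with $\delta=\frac12$ and $T_{n,1/2}\to0$. Both
sides of the modified bound \eqref{prob} are deterministic here, so it holds
surely. It reads
\[
 \kappa(s-u)^2\le\ell(s,u)-\ell(u,u)+2T_{n,1/2}/\pi_{\min}.
\]
Letting $n\to\infty$ proves the first claim. For $u=\frac12$ and
$s=\frac12+h$, that claim says $\kappa h^2\le-\frac12\log(1-4h^2)$. Dividing
by $h^2$ and letting $h\to0$ gives $\kappa\le2$.
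\end{proof}

\section{Convergence of the Optimization Algorithm}

\subsection{Objective, Assumptions, and Statement}

In this section the sample and the starting point $\theta_0\in\Theta$ are
fixed, and only the algorithm is random. Let
$F_n(\theta)=\widehat R_O(p_\theta)$ and
$\xi_t=F_n(\theta_t)-\inf_\Theta F_n$. We use the four conditions of
\citet{cui}, which concern one infinite run.

\begin{itemize}
\item[(O1)] On $\Theta$, the function $F_n$ coincides with a $C^1$ function
$J_n$ defined on an open convex set $U\supseteq\Theta$. The value
$\inf_\Theta F_n$ is finite, and the iterates stay in $\Theta$ almost surely.

\item[(O2)] For some $L,\mu>0$, the gradient $\nabla J_n$ is $L$-Lipschitz on
$U$, and $\|\nabla J_n(\theta_t)\|^2\ge2\mu\xi_t$ for all $t\ge0$.

\item[(O3)] The iterates $\theta_t$ and the stochastic gradients $g_t$ are
adapted to a filtration $(\mathcal H_t)$. For some $B>0$ and all $t\ge1$,
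almost surely $\E[g_t\mid\mathcal H_{t-1}]=\nabla J_n(\theta_{t-1})$ and
$\|g_t\|\le B$.

\item[(O4)] Given $\beta\in[0,1)$, $c\in(0,1)$ and $\epsilon>0$, put
$A_{\rm opt}=\sqrt{B^2+\epsilon}/\{(1-\beta)\mu\}$ and $M_0=W_0=0$. The
update for $t\ge1$ is
\[
 M_t=\beta M_{t-1}+(1-\beta)g_t,\quad
 W_t=\Bigl(1-\frac ct\Bigr)W_{t-1}+\frac ct\,g_t^{\odot2},\quad
 \theta_t=\theta_{t-1}-\Lambda_tM_t.
\]
Here $g_t^{\odot2}$ is the coordinatewise square, and $\Lambda_t$, for
$t\ge0$, is the diagonal matrix with entries
$A_{\rm opt}/\{(t+1)\sqrt{W_{t,i}+\epsilon}\}$.
\end{itemize}
Define the constants
\[
 \lambda=\frac{A_{\rm opt}}{\sqrt\epsilon},\qquad
 \gamma=L\lambda^2+\lambda\Bigl(1+\frac{cB^2}{2\epsilon}\Bigr),\qquad
 K=\frac{2\gamma B^2}{1-\beta}.
\]

\begin{theorem}\label{adam}
Under \textup{(O1)--(O4)}, for every integer $k\ge1$ and every
$\delta_{\rm opt}\in(0,1)$,
\[
 \E\xi_k\le\frac{4K}{k+1},\qquad
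 \Prob\Bigl\{\sup_{t\ge k}\xi_t\le\frac{4K}{\delta_{\rm opt}(k+1)}\Bigr\}
 \ge1-\delta_{\rm opt}.
\]
Moreover, $\xi_k\to0$ almost surely.
\end{theorem}

Theorem~S.1 of \citet{cui} asserts the same with some finite constant in
place of $4K$, and with $\xi_k$ in place of $\sup_{t\ge k}\xi_t$. The
constant in their proof has a term proportional to $\sqrt D$, whereas $K$ has
no explicit dependence on the dimension.

\subsection{Proof of Theorem~\ref{adam}}

We use the maximal inequality of \citet{ville}: a nonnegative supermartingale
$(S_t)_{t\ge k}$ satisfies $\Prob\{\sup_{t\ge k}S_t>r\}\le\E S_k/r$ for all
$r>0$.

\begin{proof}
\textbf{Step 1: correct the gap.}
By (O3) and (O4), $\|\nabla J_n(\theta_t)\|\le B$, $\|M_t\|\le B$,
$0\le W_{t,i}\le B^2$ and $|W_{t,i}-W_{t-1,i}|\le cB^2/t$. The map
$w\mapsto(w+\epsilon)^{-1/2}$ has Lipschitz constant $\epsilon^{-3/2}/2$ on
$[0,\infty)$. So, in operator norm,
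\[
 \|\Lambda_t\|\le\frac\lambda{t+1},\qquad
 \|\Lambda_t-\Lambda_{t-1}\|
 \le\frac{\lambda\{1+cB^2/(2\epsilon)\}}{t(t+1)}.
\]
The vector $v_t=\Lambda_t\nabla J_n(\theta_t)$ is $\mathcal H_t$-measurable,
has norm at most $\lambda B/(t+1)$, and satisfies
\begin{equation}\label{slow}
 \|v_t-v_{t-1}\|\le L\|\Lambda_t\|^2B+\|\Lambda_t-\Lambda_{t-1}\|B
 \le\frac{\gamma B}{t(t+1)}.
\end{equation}
For $t\ge0$, put
\[
 S_t=\xi_t-\frac\beta{1-\beta}\langle v_t,M_t\rangle+\frac K{t+1}.
\]
Since $\lambda\le\gamma$, the middle term has absolute value at most
$K/(t+1)$. Therefore
\begin{equation}\label{sandwich}
 0\le\xi_t\le S_t\le\xi_t+\frac{2K}{t+1}.
\end{equation}

\medskip\noindent\textbf{Step 2: bound one increment.}
The gradient is $L$-Lipschitz on the segment from $\theta_t$ to
$\theta_{t-1}=\theta_t+\Lambda_tM_t$, which lies in $U$. Linearizing at
$\theta_t$ gives
\[
 \xi_t-\xi_{t-1}\le-\langle v_t,M_t\rangle+\frac L2\|\Lambda_tM_t\|^2
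 \le-\langle v_t,M_t\rangle+\frac K{2t(t+1)}.
\]
Using $M_t-\beta M_{t-1}=(1-\beta)g_t$ and then \eqref{slow}, we get
\begin{align*}
 S_t-S_{t-1}
 &\le-\frac{\langle v_t,M_t\rangle-\beta\langle v_{t-1},M_{t-1}\rangle}
          {1-\beta}-\frac K{2t(t+1)}\\
 &=-\langle v_{t-1},g_t\rangle
   -\frac{\langle v_t-v_{t-1},M_t\rangle}{1-\beta}-\frac K{2t(t+1)}
 \;\le\;-\langle v_{t-1},g_t\rangle.
\end{align*}
As $S_0=\xi_0+K$ is a constant, each $S_t$ is bounded and hence integrable.
The diagonal entries of $\Lambda_{t-1}$ are at least $1/\{\mu(t+1)\}$, so
(O3) and (O2) yield
\begin{equation}\label{drift}
 \E[S_t\mid\mathcal H_{t-1}]\le S_{t-1}-\frac{2}{t+1}\,\xi_{t-1}.
\end{equation}
Thus $(S_t)$ is a nonnegative supermartingale.

\medskip\noindent\textbf{Step 3: read off the conclusions.}
By \eqref{sandwich}, $\xi_{t-1}\ge S_{t-1}-2K/t$. Inserting this into
\eqref{drift} gives
\[
 t(t+1)\,\E S_t\le(t-1)t\,\E S_{t-1}+4K.
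\]
Summing over $t=1,\ldots,k$ shows that $\E\xi_k\le\E S_k\le4K/(k+1)$. By
Ville's inequality,
\[
 \Prob\Bigl\{\sup_{t\ge k}\xi_t>r\Bigr\}\le\frac{4K}{r(k+1)}\qquad(r>0).
\]
The choice $r=4K/\{\delta_{\rm opt}(k+1)\}$ gives the probability bound.
Letting $k\to\infty$ with $r$ fixed gives $\Prob\{\limsup_t\xi_t>r\}=0$ for
every $r>0$, so $\xi_t\to0$ almost surely.
\end{proof}

\subsection{Scope of the results}

Like the result it reproves, Theorem~\ref{adam} assumes (O1)--(O4) and covers
only the decreasing schedule in (O4). \citet{cui} note that their probability
bound applies to one deterministic iteration at a time. The bound above holds
for all $t\ge k$ at once, so it applies to any stopping rule that makes at
least $k$ updates. The chain \eqref{chain} holds sample by sample and never
uses that $\xi$ is deterministic. It therefore applies to the iterate
$\theta_\tau$ returned by such a rule, with $\xi_\tau$ in place of $\xi$.

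\end{document}
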